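# One motor suffices: global controllability and end-effector formation of generic underactuated serial manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-link manipulator with a passive first joint, started from rest in a horizontal plane, can move only along a curve. This paper shows that generic longer manipulators have no such restriction. We consider frictionless serial manipulators with $n\ge3$ unlimited revolute joints, which are either planar or have any fixed spatial geometry with no two consecutive axes parallel. For almost every value of the mechanical parameters and every analytic potential, one arbitrarily weak motor at any joint steers the manipulator between any two states. The only exception occurs when the first joint is passive and the potential does not depend on it. The angular momentum about the first axis is then conserved, and the manipulator is controllable on each of its level sets. Consequently, without gravity, any number of such manipulators can be brought from rest into a desired end-effector formation in finite time by a distributed sampled-data law. The law requires a connected graph, a common clock, and one manipulator that knows a placement of the shape in the interior of the workspaces.

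## I. Introduction

End-effector formation control asks a group of manipulators to place their end-effectors in a prescribed shape using local measurements. Wu et al. [1] solve this problem for fully-actuated manipulators. Motivated by actuator faults, Peng, Jayawardhana and Xin [2] ask whether a shape can still be made attractive when some manipulators are underactuated.

They study the two-link passive-active (PA) manipulator, which is holonomic when it starts from rest [3], [4]. Each such manipulator confines its end-effector to a curve, and so imposes one equation on the three parameters that place a planar shape. The same count limits the flexible-joint design in [5] to three underactuated agents. This raises a question that precedes any controller design: which actuator faults reduce the set of states that a manipulator can reach?

Kobayashi and Yoshikawa [6] treat complete controllability of planar manipulators with one passive joint other than the first, and De Luca et al. [7] stabilize the two-link case. Kayumov [8] studies global controllability of pendulum systems by Lyapunov methods. Sarychev [9] proves that one force controls a periodic chain of particles with a generic interaction potential. For general mechanical systems, accessibility is described by the symmetric product [10], [11], and recurrence turns accessibility into controllability [12], [13]. The difficulty is to verify the rank condition at *every* configuration of an arbitrarily long chain. Verifying it almost everywhere leaves room for invariant hypersurfaces that no torque can cross.

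In this paper, we answer the question for generic planar manipulators, and for spatial manipulators with generic inertia and no two consecutive axes parallel. Firstly, we reduce the global rank condition to a Kalman test at the critical points of one function, the inverse of the inertia seen by the motor. Secondly, we verify the rank condition at those points for every chain length and every position of the motor. This determines the reachable sets (Theorem III.1) and shows that, among these manipulators, only the two-link PA manipulator is holonomic. Thirdly, we obtain a formation controller with no limit on the number of underactuated agents (Theorem IV.1).

The planar case with a motor at the base is the closest to [6]–[8], and we claim no priority for it. To our knowledge, the spatial case and the case of a single motor at an arbitrary joint are new.

Section II gives the models and the problem. Section III proves the controllability theorem, and Section IV presents the formation controller. Sections V and VI contain examples and conclusions.

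## II. Preliminaries and Problem Formulation

*Notation:* $\mathbb T^n$ is the $n$-torus, $e_j$ is the $j$-th standard basis vector, and $\partial_j=\partial/\partial q_j$. "Almost every" (a.e.) refers to Lebesgue measure. We use elementary dimension theory of semialgebraic sets [14], with angles represented by their sines and cosines.

### A. Manipulator Dynamics and Kinematics

Consider a fixed-base serial manipulator with $n$ rigid links and revolute joints, without friction, joint limits or collisions:
$$M(q)\ddot q+C(q,\dot q)\dot q+\frac{\partial U}{\partial q}=u,\qquad q\in\mathbb T^n. \tag{1}$$
The potential $U:\mathbb T^n\to\mathbb R$ is analytic, for example that of gravity. The actuated joints form a nonempty set $\mathcal K$. We require $u_j=0$ for $j\notin\mathcal K$ and $|u_j|\le\bar u$ for $j\in\mathcal K$. We consider two classes, each with a parameter vector $\beta$.

**Planar class.** As in [2], link $j$ has mass $m_j$, central moment of inertia $I_j$ and length $L_j$, and its center of mass lies on the link at distance $l_j$ from joint $j$. These positive numbers form $\beta$. With $\theta_j=q_1+\dots+q_j$,
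$$\dot q^{\rm T}M\dot q=\sum_{i,j}a_{ij}\cos(\theta_i-\theta_j)\dot\theta_i\dot\theta_j, \tag{2}$$
where $a_{ij}=a_{ji}=L_i\mu_j$ for $i<j$, and
$$\mu_j=m_jl_j+L_j\sum_{i>j}m_i,\qquad a_{jj}=I_j+m_jl_j^2+L_j^2\sum_{i>j}m_i .$$

**Spatial class.** The geometry is fixed and arbitrary, except that consecutive joint axes are not parallel. They may intersect or be perpendicular. The vector $\beta\in\mathbb R^{10n}$ collects the masses, first moments and inertia tensors of the links.

We use twists $V=(\omega,w)$ in the base frame [15], with $[V,V']=(\omega\times\omega',\ \omega\times w'+w\times\omega')$. Joint $j$ has unit direction $s_j$ and unit twist $S_j$. The inertia of link $j$ is the bilinear form
$$\mathbb I_j(V,V')=\omega^{\rm T}J_j\omega'+m_j\,w\cdot w'+c_j\cdot(w\times\omega'+w'\times\omega). \tag{3}$$
For fixed $q$, the coefficients $(m_j,c_j,J_j)$ are linear coordinates for $\beta$. We call $\beta$ *admissible* if all $\mathbb I_j$ are positive definite, and "a.e. $\beta$" refers to admissible values.

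In both classes, $M$ does not depend on $q_1$. The angular momentum about the first axis is $p_1=e_1^{\rm T}M\dot q$, and $\dot p_1=u_1-\partial_1U$. The equation $p_1=0$ says that $\dot q$ lies in the kernel of
$$\Theta=\mathrm dq_1+\sum_{j\ge2}\frac{M_{1j}}{M_{11}}\,\mathrm dq_j .$$

### B. Properties of Underactuated Manipulators

We first recall three standard results.

**Lemma II.1** ([12], [13], [16]). *On a connected analytic manifold, the following hold.*

1. *(Nagano) The orbits of a family of analytic vector fields are immersed submanifolds, whose tangent spaces are the values of the generated Lie algebra.*
2. *(Krener) Suppose that the analytic fields $X_0,X_1$ generate a Lie algebra of full rank everywhere. For $\dot x=X_0+uX_1$ with $|u|\le\bar u$, the set reachable from any point in time at most $1$ has nonempty interior.*
3. *(Lobry, Bonnard) If, in addition, $X_0$ is complete and its recurrent points are dense, then any point can be steered to any other.*

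For $n=2$ the form $\Theta$ is closed. This is the integrability used in [2]–[4], and it fails for longer chains.

**Lemma II.2.** *Let $n\ge3$. In both classes, $\mathrm d\Theta\not\equiv0$ for a.e. $\beta$. In that case, any family of analytic vector fields that are independent of $q_1$ and span $\ker\Theta$ everywhere has $\mathbb T^n$ as its only orbit.*

*Proof.* The form $M_{11}^2\,\mathrm d\Theta$ is polynomial in the parameters, so one example suffices, admissible or not. In the spatial class, let $J_3$ be the identity and all other parameters zero. Then $\Theta=\mathrm dq_1+(s_1\cdot s_2)\mathrm dq_2+(s_1\cdot s_3)\mathrm dq_3$, where $s_1\cdot s_2$ is constant and $s_1\cdot s_3$ varies with $q_2$. In the planar class, take $\mu_j=0$ for $j\ge3$, $a_{12}\neq0$ and $a_{jj}>0$. Then $M$ depends only on $q_2$, and $M_{13}/M_{11}$ is not constant.

The projections of the given fields span the tangent spaces of $\mathbb T^{n-1}$. Hence every orbit contains a point where $\mathrm d\Theta\ne0$. The fields and their brackets have rank $n$ there, so every orbit is open. Since $\mathbb T^n$ is connected, there is only one orbit. $\square$

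### C. Formation Graph and End-Effector Formation Control Problem

Consider $N$ manipulators with end-effector positions $x_i\in\mathbb R^d$, where $d\in\{2,3\}$. Let $\mathcal W_i$ be the whole kinematic workspace of manipulator $i$, that is, the set of values of $x_i$ over all joint positions. Manipulator $i$ measures its own state and, in its own base frame, the displacements $x_j-x_i$ to its neighbors in an undirected graph $\mathcal G$. A *placement* of a reference shape $x^*$ is a tuple $\hat x_i=Rx_i^*+b$ with $R\in\mathbf{SO}(d)$ and $b\in\mathbb R^d$.

**Problem II.1.** Determine the states that (1) can reach for a given $\mathcal K$. Then design a distributed controller that brings the group to rest at a placement of $x^*$.

Unlike [2], we allow the controller to have memory and a clock.

## III. Global Controllability with a Single Motor

We call (1) *controllable* on a set of states if any state in the set can be steered to any other in finite time.

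**Theorem III.1.** *Fix $n$ and either the planar class or a geometry in the spatial class. For a.e. $\beta$, the following hold for every nonempty $\mathcal K$, every $\bar u>0$ and every analytic $U$.*

1. *If $1\in\mathcal K$, or if $n\ge3$ and $\partial_1U\not\equiv0$, then (1) is controllable on $\mathbb T^n\times\mathbb R^n$.*
2. *If $1\notin\mathcal K$ and $\partial_1U\equiv0$, then $p_1$ is conserved, and (1) is controllable on each level set of $p_1$. The only exception is the level $p_1=0$ for $n=2$, where the system is holonomic.*

### A. A Test at the Critical Configurations

Fix one actuated joint $k$. For functions of $q$, put
$$\nabla\varphi=M^{-1}\frac{\partial\varphi}{\partial q},\qquad \Gamma(\varphi,\psi)=\mathrm d\varphi(\nabla\psi).$$
This is the symmetric product of [10]. Let $\mathcal A$ be the smallest set that contains $q_k$ and is closed under $\Gamma$. The angle $q_k$ enters only through its differential. Define
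$$v=\nabla q_k=M^{-1}e_k,\qquad f=\Gamma(q_k,q_k)=v_k>0,\qquad D_q=\operatorname{span}\{\nabla\varphi(q):\varphi\in\mathcal A\}.$$
Thus $v$ is the velocity produced by a unit impulse of the motor.

Let $r=n$ if $k=1$, and $r=n-1$ otherwise. For $k\ge2$ no element of $\mathcal A$ depends on $q_1$, so $\dim D_q\le r$ in all cases. We call $q$ *full* if $\dim D_q=r$, and *critical* if $\mathrm df(q)=0$. Neither property depends on $q_1$, and we set $q_1=0$ when counting configurations.

**Lemma III.1.**

1. *The dimension of $D_q$ is constant along the flow of $\nabla\psi$, for each $\psi\in\mathcal A$.*
2. *If every critical configuration is full, then every configuration is full.*
3. *A critical configuration is full if*
$$\operatorname{rank}\,[\,v,\ Av,\ \dots,\ A^{n-1}v\,]=r,\qquad A:=M^{-1}\frac{\partial^2f}{\partial q^2}. \tag{4}$$

*Proof.* 1) Let $\Phi_t$ be the flow. The Lie derivative of $\mathrm d\varphi$ along $\nabla\psi$ is $\mathrm d\Gamma(\varphi,\psi)$. Thus all derivatives at $t=0$ of the analytic curve $(\Phi_t^*\mathrm d\varphi)(q)$ lie in the span of $\mathrm d\mathcal A(q)$, and so does the whole curve. Hence $\dim D_{\Phi_t(q)}\le\dim D_q$, and reversing time gives equality.

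2) The configurations that are not full form a compact set, invariant under the flow of $\nabla f$. If this set is nonempty, a maximizer of $f$ on it is critical.

3) At a critical configuration, $\nabla\Gamma(f,\varphi)=A\nabla\varphi$. Hence $D_q$ contains $v$ and is invariant under $A$. $\square$

We will use the fact that the rank in (4) is unchanged when a *feedback term* $vy^{\rm T}$ is added to $A$.

### B. Spatial Manipulators

Put $V_j=(\omega_j,w_j)=\sum_{i\le j}v_iS_i$ and $P_j=\sum_{i\ge j}\mathbb I_i(V_i,\cdot)$. Then $(Mv)_j=P_j(S_j)$. Seen from links $j,\dots,n$, an increase of $q_j$ changes each of their twists at the rate $[V_{j-1},S_j]$. Hence $\partial_jf=-v^{\rm T}(\partial_jM)v=-2P_j([V_{j-1},S_j])$. The critical configurations, with their vectors $v$, are therefore the solutions of
$$P_j(S_j)=\delta_{jk}\quad(1\le j\le n),\qquad P_j([V_{j-1},S_j])=0\quad(2\le j\le n). \tag{5}$$
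For fixed $(q,v)$, these $2n-1$ equations are linear in $\beta$. We call a solution *moving* if all $V_j\neq0$.

**Lemma III.2.** *For a.e. $\beta$, there are finitely many moving solutions, and they satisfy*
$$\nu_j:=\omega_{j-1}\times s_j\ne0,\qquad 2\le j\le n. \tag{6}$$
*Given a direction $s_{n+1}$ fixed in link $n$ and not parallel to $s_n$, the same holds for $j=n+1$.*

*Proof.* Define the direction of $V_j$ to be that of $\omega_j$ if $\omega_j\ne0$, and that of $w_j$ otherwise. At each joint $j\ge2$ consider two events:

- (I) $\omega_j=0$;
- (II) the direction of $V_{j-1}$ is parallel to $s_j$.

As functions of $\mathbb I_j$, the two equations of joint $j$ have rank at least $2$ minus the number of events at $j$. By (3), this is checked as follows.

- If no event occurs and $\omega_{j-1}\ne0$, the equations contain the independent terms $\omega_j^{\rm T}J_js_j$ and $\omega_j^{\rm T}J_j\nu_j$.
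- If no event occurs and $\omega_{j-1}=0$, only the first equation contains $J_j$. The second contains the nonzero term $c_j\cdot((w_{j-1}\times s_j)\times\omega_j)$.
- If only (II) occurs, the first equation contains $\omega_j^{\rm T}J_js_j$.
- If only (I) occurs, then $V_j=V_{j-1}=(0,w_j)$, and the first equation contains the nonzero term $c_j\cdot(w_j\times s_j)$.

The equation of joint $1$ has rank one in $\mathbb I_1$, and the equations of joint $j$ do not involve $\mathbb I_i$ for $i<j$. So if $E$ events occur in total, (5) has rank at least $2n-1-E$.

Now choose the $2n-1$ variables in the order $v_1,v_2,q_2,\dots,v_n,q_n$. Event (I) at $j$ determines $v_j$. Event (II) at $j+1$ leaves at most two values of $q_j$, since $V_j$ does not depend on $q_j$ while $s_{j+1}$ turns on a cone about $s_j$. No event can occur at joint $2$. Thus each event uses up a different variable.

If $E>0$, one more variable is used up. Let $j+1$ be the first joint with an event. Then $\omega_j\ne0$, so (II) occurs at $j+1$. This fixes the angle between the lines spanned by $\omega_{j-1}+v_js_j$ and $s_j$, and leaves at most two values of $v_j$. This variable was not used before.

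Hence the triples $(q,v,\beta)$ with $E=0$ form a set of dimension at most $10n$, and those with $E>0$ form a set of smaller dimension. Projection to $\beta\in\mathbb R^{10n}$ proves the first claim. When $E=0$, the equation $\omega_n\times s_{n+1}=0$ leaves at most two values of $q_n$, which proves the second. $\square$

**Lemma III.3.** *For a.e. $\beta$, every moving solution satisfies (4).*

*Proof.* The case $n=1$ is trivial, so let $n\geq2$.

*Step 1: one example suffices.* Let $\mathcal C$ be the set of $(q,v,\beta)$, with $\beta\in\mathbb R^{10n}$, that satisfy (5) and (6). It is an affine bundle of total dimension $10n$ over the set (6). Orthogonal projection onto the fibers parametrizes $\mathcal C$ rationally by a dense open subset of the connected manifold $\mathbb T^{n-1}\times\mathbb R^n\times\mathbb R^{10n}$. Therefore a polynomial that is nonzero at one point of $\mathcal C$ vanishes only on a subset of dimension less than $10n$. The minors in (4) are polynomials after multiplication by a power of $\det M$. By Lemma III.2, it suffices to find one point of $\mathcal C$ satisfying (4).

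We may assume that $\mathcal C$ has a point with admissible $\beta$. Such points then exist over an open set of pairs $(q,v)$.

*Step 2: inertia that the motion $v$ does not feel.* Let $\tau_j$ be the vector orthogonal to $\omega_j$ and $\nu_j$ with $\tau_j\cdot s_j=1$. For $t,h_2,\dots,h_n>0$, add
$$t\,(\tau_j\tau_j^{\rm T}+h_j\nu_j\nu_j^{\rm T})$$
to $J_j$. This matrix annihilates $\omega_j$, so (5) remains true.

Under a variation $(\xi,\eta)$ of $(q,v)$, the angular velocities in the link frames vary by
$$\delta\omega_1=\eta_1s_1,\qquad \delta\omega_j=\delta\omega_{j-1}+\eta_js_j+\xi_j\nu_j .$$
The quadratic Taylor term of $(v+\eta)^{\rm T}M(q+\xi)(v+\eta)$ is therefore $Q+tQ_h$, where $Q$ is independent of $(t,h)$ and
$$Q_h(\xi,\eta)=\sum_{j\ge2}\big[(\tau_j\cdot\delta\omega_j)^2+h_j(\nu_j\cdot\delta\omega_j)^2\big].$$
Since $f(q)=\max_y\,(2y_k-y^{\rm T}M(q)y)$, we have
$$\xi^{\rm T}\frac{\partial^2f}{\partial q^2}\xi=-2\min_\eta\,(Q+tQ_h)(\xi,\eta).$$

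The form $Q_h$ is unchanged when a multiple of $v$ is added to $\eta$, and $Q_h(0,\cdot)$ has kernel exactly $\mathbb Rv$. Moreover, $\mathbb Rv$ and $e_k^\perp$ are $M$-orthogonal complements. Let $G_h$ be the inverse of the restriction of $Q_h(0,\cdot)$ to $e_k^\perp$, extended by zero, and define $H_h$ by $\xi^{\rm T}H_h\xi=\min_\eta Q_h$. As $t\to\infty$,
$$M^{-1}=\frac{vv^{\rm T}}{v_k}+\frac{G_h+o(1)}{t},\qquad \frac{\partial^2f}{\partial q^2}=-2t\,(H_h+o(1)).$$
Thus $A=-2G_hH_h+o(1)$ up to a feedback term. Both matrices annihilate $e_1$. We show that, for suitable $h$, the vector $v$ is cyclic for $G_hH_h$ on $\mathbb R^n/\mathbb Re_1$.

*Step 3: small $h$.* Use $\eta_1$ and $\zeta_j=\tau_j\cdot\delta\omega_j$ as variables in place of $\eta$. Then $\nu_j\cdot\delta\omega_j$ is the sum of a linear form in $\zeta$ and a form
$$\ell_j(\xi)=|\nu_j|^2\xi_j+(\text{terms in }\xi_2,\dots,\xi_{j-1}),$$
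whose coefficients depend only on $q,v_1,\dots,v_{j-1}$. By perturbing $v_2,\dots,v_n$ in turn at the outset, we may assume that all $\ell_j(v)\ne0$. As $h\to0$,
$$\xi^{\rm T}H_h\xi=\sum_jh_j\ell_j(\xi)^2+O(|h|^2),\qquad G_h\to G_0 .$$
By feedback, we may replace $G_0$ with the positive definite matrix $G_0+vv^{\rm T}$. In the coordinates $\ell_2,\dots,\ell_n$ on $\mathbb R^n/\mathbb Re_1$, the leading-order pair is then $(\bar G\operatorname{diag}(h),\bar v)$, where $\bar G$ is positive definite and $\bar v$ has no zero entry.

If $\bar v$ is not cyclic, there are $\lambda>0$ and a real $y\ne0$ with $\operatorname{diag}(h)\bar Gy=\lambda y$ and $y^{\rm T}\bar v=0$. On the support $Z$ of $y$ we have $h_j=\lambda y_j/(\bar Gy)_j$. The pair consisting of $\lambda$ and the direction of $y$ has only $|Z|-1$ parameters. Hence these $h$ form a null set. Choose $h$ outside it, scale $h$ down, and then take $t$ large. Then $v$ is cyclic for $A$ modulo $e_1$, and $\ker A=\mathbb Re_1$.

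This proves (4) for $k\ge2$. For $k=1$, note that $A$ is self-adjoint with respect to $M$. The span of the vectors $A^iv$ therefore contains the $M$-orthogonal projection of $v$ onto $\ker A$. This projection is nonzero because $e_1^{\rm T}Mv=1$, so the rank is $n$. $\square$

We next describe the critical configurations at which some links are at rest.

**Lemma III.4.** *For a.e. $\beta$, every solution of (5) that is not moving has $V_1=0$, and there are finitely many such solutions. For each of them, $P_2(S_1)$ does not vanish identically when only $q_2$ is varied.*

*Proof.* If $V_j=0$ or $j=n$, summation by parts in (5) gives
$$\sum_{i\le j}\mathbb I_i(V_i,V_i)=\sum_{i\le j}v_i\delta_{ik}.$$
Hence $V_j=0$ with $j<k$ forces $V_1=\dots=V_j=0$, and $V_j=0$ with $j\ge k$ forces $V_j=\dots=V_n=0$. Also $V_k\neq0$, since $P_k\ne0$. So the links with $V_j\ne0$ form an interval $j_0,\dots,j_1$ containing $k$, and they give a moving solution for that subchain.

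If $j_1<n$, then $V_{j_1}$ is a multiple of $S_{j_1+1}$, which Lemma III.2 excludes. Thus $j_1=n$ and $j_0\ge2$, and the subchain has finitely many possible shapes.

Fix one shape and work in the frame of link $j_0$. Write $P:=P_{j_0}$ as $P(\omega,w)=\Lambda\cdot\omega+F\cdot w$. The remaining equations are $P(S_i)=0$ for $i<j_0$. Let $L$ and $\alpha$ be the distance and the signed angle between axes $i$ and $i+1$. Place the origin on axis $i+1$, at the foot of their common normal. Then
$$P(S_i)=s_{i+1}\cdot(\Lambda\cos\alpha+LF\sin\alpha)+\hat e\cdot(\Lambda\sin\alpha-LF\cos\alpha),$$
where the unit vector $\hat e\perp s_{i+1}$ turns with $q_{i+1}$. If this vanishes identically in $q_{i+1}$, the components perpendicular to $s_{i+1}$ satisfy
$$\Lambda_\perp=L\cot\alpha\;F_\perp. \tag{7}$$
If moreover $i<j_0-1$, then $\Lambda\cdot s_{i+1}=P(S_{i+1})=0$, so $LF\cdot s_{i+1}=0$ and
$$\Lambda\cdot F=L\cot\alpha\;|F|^2. \tag{8}$$
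Both sides of (8) are independent of the origin and of the angles $q_2,\dots,q_{j_0}$.

Now vary $\mathbb I_{j_0}$ while keeping $\mathbb I_{j_0}(S_{j_0},S_{j_0})$ fixed. The mass matrix of the subchain does not change. With the origin on axis $j_0$, link $j_0$ contributes $v_{j_0}(J_{j_0}s_{j_0},\ s_{j_0}\times c_{j_0})$ to $(\Lambda,F)$. So the four components of $(\Lambda,F)$ perpendicular to $s_{j_0}$ vary freely. For a.e. $\beta$, this excludes (7) for $i=j_0-1$ and (8) for all smaller $i$.

The equations $P(S_i)=0$ therefore determine $q_{j_0},\dots,q_2$ in turn, each up to at most two values. The case $i=1$ gives the last claim. $\square$

**Proposition III.1.** *In the spatial class, for a.e. $\beta$, every configuration is full.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. By Lemmas III.1, III.3 and III.4, only the finitely many critical configurations $q^*$ with $V_1=0$ remain. In particular, $k\ge2$.

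These configurations do not depend on link $1$, which enters $M$ only through the summand $t=\mathbb I_1(S_1,S_1)$ of $M_{11}$. Fix the parameters of links $2,\dots,n$ outside a null set. It suffices to show that $q^*$ is full for large $t$. The relevant minors are rational in $t$, so $q^*$ is then full for all but finitely many $t$, and Fubini's theorem applies.

Regard the elements of $\mathcal A$ as functions of $(q_2,\dots,q_n)$ and $\sigma=1/t$. They and their gradients are analytic at $\sigma=0$, where they become those of the subchain $2,\dots,n$. By induction, every configuration of the subchain is full. For $k=2$ this gives rank $n-1$ at $\sigma=0$, and hence for small $\sigma$.

For $k\ge3$, the differentials at $\sigma=0$ span only $\mathrm dq_3,\dots,\mathrm dq_n$. Let $v'$ and $f_0$ be the vector $v$ and the function $f$ of the subchain. Block inversion of $M$ gives
$$f=f_0+\sigma g^2+O(\sigma^2),\qquad g=\sum_{j\ge2}M_{1j}v'_j .$$
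Here $g$ is $P_2(S_1)$ evaluated for the velocity $(0,v')$. For $\varphi_1,\dots,\varphi_{n-2}\in\mathcal A$, the function
$$\Delta(q,\sigma)=\sigma^{-1}\det(\mathrm df,\mathrm d\varphi_1,\dots,\mathrm d\varphi_{n-2})$$
is analytic at $\sigma=0$, because the determinant vanishes identically there.

We claim that, for suitable $\varphi_i$, a finite composition of the flows in Lemma III.1 at $\sigma=0$ takes $q^*$ to a point $q^\circ$ with $\Delta(q^\circ,0)\ne0$. For small $\sigma>0$, the same composition then takes $q^*$ to a full configuration, so $q^*$ is full.

Let $n\ge4$. On the $q_2$-circle through $q^*$ we have $\mathrm df_0=0$, $g(q^*)=0$ and, by Lemma III.4, $g\not\equiv0$. Choose $q^\circ$ on this circle with $\partial_2(g^2)\ne0$, and choose the $\varphi_i$ with independent differentials at $(q^\circ,0)$. Then $\Delta(q^\circ,0)\ne0$. The gradients of the subchain span the kernel of its form $\Theta$, so Lemma II.2 provides the flows.

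Let $n=k=3$. With $\varphi_1=q_3$ we get $\Delta(\cdot,0)=2g\,\partial_2g$. The integral curves of $v'$ are $q_2=y+\chi(q_3)$, where $y$ is constant and $\chi'=-M_{23}/M_{22}\not\equiv0$ for a.e. $\beta$. Add $\delta s_2^{\rm T}+s_2\delta^{\rm T}$ to $J_2$, with $\delta\perp s_2$ fixed in link $2$. This leaves the curves unchanged and adds $v_2'\,\delta\cdot s_1$ to $g$. The component of $s_1$ perpendicular to $s_2$ is nonzero and turns with $q_2$ relative to link $2$.

Pick two values of $q_3$ at which $\chi'\neq0$ and whose values of $\chi$ differ modulo $\pi$. The vanishing of $g$ at the two corresponding points of curve $y$ determines $\delta$ as an analytic function of $y$. The same is true for $\partial_2g$. Hence, for $\delta$ outside two curves in its plane, neither function vanishes identically on any integral curve. By analyticity, neither does their product. This proves the claim. $\square$

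### C. Planar Manipulators

**Proposition III.2.** *In the planar class, for a.e. $\beta$, every configuration is full.*

*Proof.* For fixed masses and lengths, $(l_j,I_j)\mapsto(\mu_j,a_{jj})$ is a diffeomorphism onto its image. We may therefore treat $(a_{jj},L_j,\mu_j)$ as free real parameters for which $a=(a_{ij})$ is positive definite.

*Step 1: the critical configurations.* Call $\{k-1,k\}$ the *core*, or $\{1\}$ if $k=1$. Write $\mathrm dq_k=\sum_j\gamma_j\mathrm d\theta_j$, so that $\gamma$ is supported on the core. Put $z_j=e^{\mathrm i\theta_j}$, $\omega_j=\mathrm d\theta_j(v)$ and $w_j=\omega_jz_j$. By (2), the equations $Mv=e_k$ and $\mathrm df=0$ read
$$\operatorname{Re}\big(\bar z_j(aw)_j\big)=\gamma_j,\qquad \omega_j\operatorname{Im}\big(\bar z_j(aw)_j\big)=0 .$$
The set $Z=\{j:\omega_j\neq0\}$ meets the core because $f>0$. With $a_Z$ the principal submatrix of $a$,
$$(w_j)_{j\in Z}=a_Z^{-1}(\gamma_jz_j)_{j\in Z}. \tag{9}$$

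If $Z$ contains both $k-1$ and $k$, and $(a_Z^{-1})_{k,k-1}\ne0$, then $w_k\in\mathbb Rz_k$ forces $z_{k-1}=\pm z_k$. After a rotation, we then have in every case that $w$ is real and $z_j=\pm1$ on $Z$. For $j\notin Z$ we have $(aw)_j\cos\theta_j=\gamma_j$. Outside the core this gives $z_j=\pm\mathrm i$, provided $(aw)_j\neq0$. At most one core index $j_*$ lies outside $Z$, and
$$\cos\theta_{j_*}=\gamma_{j_*}/(aw)_{j_*}. \tag{10}$$

So there are finitely many *patterns*, each consisting of $Z$ and the values $z_j$ for $j\ne j_*$. Conversely, a pattern defines critical configurations through (9) and (10) whenever (10) is solvable.

The two provisos say that certain rational functions of the parameters are nonzero. So does (4): take the sum of the squared minors, clear denominators, and multiply over the two signs of $\sin\theta_{j_*}$. It therefore suffices to find, for each pattern, one parameter value at which the provisos hold and (4) holds for both signs.

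*Step 2: light links outside the core.* Choose the core block of $a$ positive definite, with $a_{k-1,k}\ne0$ if $k\geq2$. If $j_*$ exists, make the other diagonal entry smaller than $|a_{k-1,k}|$. Outside the core put $a_{jj}=\varepsilon$ and
$$(L_j,\mu_j)=(0,\varepsilon\kappa_j)\ \ \text{for } j>k,\qquad (L_j,\mu_j)=(\varepsilon\kappa_j,0)\ \ \text{for } j<k-1,$$
where $\kappa_j>0$. For small $\varepsilon$, (10) is solvable, and the critical configurations converge as $\varepsilon\to0$.

Divide the equations of motion of the non-core links by $\varepsilon$. The system, with $U=0$, is then analytic and nonsingular at $\varepsilon=0$. There the core moves independently, and the other links obey
$$\ddot\theta_j+\kappa_j\operatorname{Re}\big(\overline{\mathrm iz_j}\,\ddot Y_j\big)=0. \tag{11}$$
Here $Y_j=\sum_{i\in\rm core}L_iz_i$ for $j>k$, and $Y_j=\sum_{i\in\rm core}\mu_iz_i$ for $j<k-1$. The vector $\frac12\nabla f$ is the covariant acceleration of the integral curves of $v$, and $A$ is the Jacobian of $\nabla f$. So $v$, $\nabla f$ and $A$ extend to $\varepsilon=0$, where we now work.

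Let dots denote derivatives along $v$, and write $\kappa_j\dot Y_j=\rho_je^{\mathrm i\psi_j}$. We can arrange that $\operatorname{Im}(\overline{\dot Y_j}\ddot Y_j)\ne0$ at the limit configurations, so that $\rho_j>0$ and $\dot\psi_j\neq0$. Indeed, for $j>k$ this is a quadratic polynomial in $L_k$, which does not affect the core. Its leading coefficient is $\omega_k^3$ and, for $k\geq2$, its constant term is $L_{k-1}^2\omega_{k-1}^3$. It is nonzero because $Z$ meets the core. For $j<k-1$, use $\mu_{k-1}$ in the same way.

The provisos now hold for small $\varepsilon$. The entry $(a_Z^{-1})_{k,k-1}$ tends to its nonzero value for the core, and $|(aw)_j|/\varepsilon\to\rho_j$ for $j$ outside $Z$ and the core.

By (11), $\omega_j=\rho_j\sin(\theta_j-\psi_j)$ outside the core. For the core alone, $f$ depends only on $q_k$, so $\frac12\nabla f=\lambda v$ there for a scalar function $\lambda$. Differentiating $\omega_j$ along $v$ and substituting into the left side of (11) gives $\rho_j\omega_j\cos(\theta_j-\psi_j)$. Therefore
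$$\tfrac12\nabla f=\lambda v+\sum_{j\notin\rm core}\tfrac12\rho_j^2\sin2(\theta_j-\psi_j)\,\frac{\partial}{\partial\theta_j}.$$

At a limit configuration, $\lambda=0$. Also $\dot Y_j$ is imaginary, so $\theta_j-\psi_j\in\frac\pi2\mathbb Z$. Up to a feedback term,
$$\tfrac12A=\sum_{j\notin\rm core}\pm\rho_j^2\,\frac{\partial}{\partial\theta_j}\otimes(\mathrm d\theta_j-\mathrm d\psi_j).$$
This operator is diagonal on the non-core directions. It sends $v$ to the non-core vector with components $\pm\rho_j^2(\omega_j-\dot\psi_j)$, where $\omega_j\in\{0,\pm\rho_j\}$. Choose the $\kappa_j$ so that the $\rho_j$ are distinct and $\rho_j\ne|\dot\psi_j|$. By the Vandermonde determinant, the iterates of $v$ span all $r-1$ non-core directions. Since $v$ has a nonzero core component, (4) holds at $\varepsilon=0$, and hence for small $\varepsilon$. Lemma III.1 completes the proof. $\square$

### D. Proof of Theorem III.1

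Take $\beta$ outside the null sets of Lemma II.2 and of Proposition III.1 or III.2, for all $k$. These sets do not depend on $U$ or $\bar u$. We use only one motor $k\in\mathcal K$, and take $k=1$ if $1\in\mathcal K$.

With $p=M\dot q$, let $X_0$ be the drift of (1) and put $X_\varphi=\sum_j\partial_j\varphi\,\partial/\partial p_j$. The input field is $X_{q_k}$, and direct computation gives
$$[X_\varphi,[X_0,X_\psi]]=X_{\Gamma(\varphi,\psi)}.$$
So the Lie algebra of the system contains $X_\varphi$ for all $\varphi\in\mathcal A$. Enlarge it by all fields that are locally combinations of its elements with analytic coefficients. The result is a Lie algebra $\mathcal L$ with the same rank at each point. Since every configuration is full, $\mathcal L$ contains $\partial/\partial p_j$ for all $j\ge2$. If $k=1$, it also contains $\partial/\partial p_1$, and brackets with $X_0$ give rank $2n$.

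Let $k\ge2$, and use the coordinates $(q,p_1,\dot q_2,\dots,\dot q_n)$. Modulo the fields $\partial/\partial\dot q_j\in\mathcal L$, we have $X_0=W_0+\sum_{j\ge2}\dot q_jW_j$, where
$$W_j=\partial_j-\frac{M_{1j}}{M_{11}}\partial_1,\qquad W_0=\frac{p_1}{M_{11}}\partial_1-(\partial_1U)\frac{\partial}{\partial p_1}.$$
Hence $W_0,W_2,\dots,W_n\in\mathcal L$.

Suppose that $n\ge3$. By Lemma II.2, the flows of $W_2,\dots,W_n$ carry any state to any prescribed configuration, and by Lemma II.1 they preserve the rank of $\mathcal L$. Where $\mathrm d\Theta\ne0$, their brackets give $\partial_1$. So the rank is at least $2n-1$ everywhere. If $\partial_1U\not\equiv0$, analyticity gives a configuration where both $\mathrm d\Theta$ and $\partial_1U$ are nonzero. There $W_0$ supplies $\partial/\partial p_1$, so the rank is $2n$ everywhere.

Suppose that $n=2$ and $\partial_1U\equiv0$. If $p_1\ne0$, then $W_0$ supplies $\partial_1$, and the rank is $3$. If $p_1=0$, the configuration stays on an integral curve of $\ker\Theta$.

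In every case where controllability is claimed, the rank is thus full on the connected manifold in question. The drift preserves the Liouville measure, or the measure $\mathrm dq\,\mathrm dp_2\cdots\mathrm dp_n$ on a level set of $p_1$. It also preserves the sublevel sets of the energy, which are compact. By Poincaré's theorem its recurrent points are dense, and Lemma II.1 gives controllability. $\square$

## IV. Proposed Distributed Formation Controller

**Assumption 1.** Every manipulator has $U=0$ and starts from rest. Each underactuated manipulator belongs to one of the two classes, has parameters outside the null set of Theorem III.1, and has at least one motor. No manipulator is a two-link manipulator with a passive first joint.

**Assumption 2.** The graph $\mathcal G$ is connected. Manipulator $1$ knows a placement $\hat x_i=Rx_i^*+b$ with each $\hat x_i$ in the interior of $\mathcal W_i$. Each manipulator knows its own model and the shape $x^*$, and all share a clock.

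Fix a spanning tree of $\mathcal G$ rooted at $1$, and divide time into slots of length $T$. Manipulator $i$, at depth $\ell$ in the tree, acts as follows.

1. During the first $\ell d$ slots it applies no torque. If $\ell\ge1$, it records the positions $y_1,\dots,y_d$ of the end-effector of its parent $j$ at the ends of the last $d$ of these slots.
2. If $\ell\ge1$, it computes $R\in\mathbf{SO}(d)$ and its target, in its own frame, from
$$Re_m=\frac{y_m-y_d}{\|y_m-y_d\|}\quad(1\le m<d),\qquad \hat x_i=y_d+R(x_i^*-x_j^*). \tag{12}$$
3. During the next $d$ slots it makes rest-to-rest motions to $\hat x_i+\delta_iRe_1,\dots,\hat x_i+\delta_iRe_{d-1}$ and finally to $\hat x_i$. Here $\delta_i>0$ is small enough that these points lie in $\mathcal W_i$. Afterwards it applies no torque.

**Theorem IV.1.** *Under Assumptions 1 and 2, for every $\bar u>0$ there is $T>0$ such that this controller can be implemented with torques bounded by $\bar u$. From all initial joint positions, every manipulator is at rest with $x_i(t)=\hat x_i$ for $t\ge NdT$.*

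*Proof.* Consider one manipulator. By Theorem III.1, it is controllable on a manifold that contains all its rest states, namely the state space or the level $p_1=0$. For a fully-actuated manipulator, slow motions along joint-space segments give the required transfers directly.

Fix a rest state $o$. By Lemma II.1, a nonempty open set is reachable from $o$ in time at most $1$. A control that steers one of its points to a given rest state maps it onto a neighborhood of that state. By compactness, all rest states are reachable from $o$ within a common time. Since (1) is reversible, they can all be steered to $o$ within that time as well. A manipulator at rest can wait with zero torque. Hence one value of $T$ serves for all rest-to-rest motions of all $N$ manipulators.

We conclude by induction on the depth. The root knows $R$ and $\hat x_1$. If the parent $j$ performs step 3 correctly, then $y_d=\hat x_j$ and $y_m-y_d=\delta_jRe_m$. The first $d-1$ columns determine a rotation, so (12) returns the correct $R$ and $\hat x_i$. All depths are less than $N$. $\square$

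**Remark IV.1.** Theorem IV.1 asserts finite-time attraction and makes no claim of Lyapunov stability. With one motor, small rest-to-rest corrections are in general impossible, as is known for small time from [17].

To see this for arbitrary time, let $U=0$ and suppose that $\nabla f$ is not parallel to $v$ at $q^0$. Take independent local first integrals $y_2,\dots,y_n$ of $v$ that vanish at $q^0$, and a linear combination $y$ of them with $\mathrm dy(\nabla f)<0$. Its covariant Hessian satisfies $\operatorname{Hess}y(v,v)=-\frac12\mathrm dy(\nabla f)>0$. For large $c$, the function $\tilde y=y+c\sum_jy_j^2$ therefore has a positive definite Hessian near $q^0$. For any torque, $\ddot{\tilde y}=\operatorname{Hess}\tilde y(\dot q,\dot q)$. So a manipulator that starts from rest near $q^0$ and moves at all must leave a fixed neighborhood of $q^0$ before it can stop.

## V. Examples

We take $U=0$ throughout.

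*Case 1: a PA manipulator with one more passive link.* Consider a planar three-link manipulator with $\mathcal K=\{2\}$. For almost all parameters it can move from rest to rest between any two configurations. Adding an unactuated link to the manipulator of [2] thus enlarges its set of reachable configurations from a curve to all of $\mathbb T^3$.

*Case 2: the test is sharp for two planar links.* Let $n=2$ and $k=1$. Then
$$f=\frac{a_{22}}{a_{11}a_{22}-a_{12}^2\cos^2q_2},$$
whose critical points $q_2\in\frac\pi2\mathbb Z$ are nondegenerate. There $Av=f''v_2M^{-1}e_2$, and $v_2$ is a nonzero multiple of $a_{22}+a_{12}\cos q_2$. So (4) holds at all critical configurations exactly when $a_{22}\ne a_{12}$. If $a_{22}=a_{12}$, a manipulator at rest with $q_2=\pi$ stays folded under every torque.

*Case 3: exceptional parameters for a longer chain.* Let $n=3$ and $k=1$, with $m_2=m_3=1$, $L_2=2$, $l_2=1$, $l_3=3$, $I_2=7$ and $I_3=3$. Then $\mu_2=\mu_3=3$ and $a_{22}=a_{33}=12$. Both (2) and the input are invariant under the exchange of $\theta_2$ and $\theta_3$. A manipulator that starts from rest with $q_3=0$ therefore keeps $q_3=0$ under every torque. This is the classical effect of a clapper that swings with its bell, and it shows that "almost every" cannot be replaced by "every" in Theorem III.1.

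## VI. Conclusion

We determined the reachable sets of generic frictionless serial manipulators with at least three links, planar or without consecutive parallel axes, for every nonempty set of working motors. Conservation of angular momentum about the first axis is the only obstruction. Under Assumptions 1 and 2, a formation can therefore contain any number of manipulators with a single motor. Geometries that mix parallel and nonparallel consecutive axes are not covered, although Lemma III.1 applies to them. The steering torques are obtained by an existence argument, and computing them efficiently remains open.
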